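# The price of PAC validity under the general i.i.d. assumption

Claude

*Autonomous unpublished manuscript*

**Abstract**

A conformal predictor at significance level $\epsilon$ errs with probability at most $\epsilon$ on average over training sets. A PAC guarantee asks instead that the probability of error given the training set should exceed $r$ with probability at most $\delta$. We find the worst-case cost of the second guarantee when both must hold under every i.i.d. distribution and when $r$ and $\epsilon/r$ are small. Predictors are compared by their yield, the probability of outputting the true label alone.

Let $a=r\delta/\epsilon<1$. For every sufficiently large sample size we construct a noise-free multi-class problem on which a conformal predictor has yield close to 1, while no PAC predictor with the same sample size has yield much above $a(1+\ln(1/a))$. This fraction of the yield can always be retained. Thus the factor $1/\delta$ given by Markov's inequality cannot in general be replaced by a logarithm, whatever algorithm is used. We also show that, as $a\to0$, the number of extra examples needed to make the loss vanish is asymptotically $r^{-1}\ln(1/a)$, already for two labels with noise. A hold-out test attains this number. The hard problems depend on the sample size.

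## 1 Introduction

We are given a training set
$$\Pi=((x_1,y_1),\dots,(x_l,y_l))$$
and a test pattern $x_{l+1}$, and we must output a set of labels that is likely to contain $y_{l+1}$. The examples are drawn independently from one distribution, about which nothing is known. Following Nouretdinov, Vovk, Vyugin and Gammerman [10], we call this the *general i.i.d. assumption*. Two kinds of guarantee are available under it:

- *$\epsilon$-validity*: the probability of error, averaged over the training set and the test example, is at most $\epsilon$. Conformal predictors (the "randomness approach" of [10]) have this property.
- *$(r,\delta)$-PAC validity*, also called training-conditional validity: with probability at least $1-\delta$, the probability of error given the training set is at most $r$.

By Markov's inequality the first guarantee implies the second with $r=\epsilon/\delta$. Conversions of this form appear in Theorems 4, 5 and 8 of [10], where the resulting numbers are found disappointing. The last open problem of [10] asks for PAC error bounds whose quality approaches that of conformal confidence. It also suggests that the usual logarithmic dependence on $\delta$ may have to be given up. We prove that in the worst case it must be, and we determine what replaces it.

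It is known that Markov's inequality can be tight for a badly chosen algorithm. Bian and Barber [4, Theorem 2] consider any regression distribution with non-atomic patterns. They construct a conformal predictor whose error given the training set is at least $1-l^{-2}$ with probability at least $\epsilon-6\sqrt{(\ln l)/l}$. Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy [1] construct one-inclusion graph algorithms whose tails are, up to constants, no better than Markov's.

Neither result excludes a different algorithm that is equally informative and has a good PAC guarantee, and such algorithms often exist. Data splitting gives logarithmic dependence on $\delta$ [8, 13]. So does aggregation of one-inclusion predictors trained on parts of the sample [2]. Stable conformal predictors also have training-conditional guarantees [9]. Our lower bounds apply to *every* PAC predictor, including those designed for the problem at hand.

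We compare predictors by their *yield*, the probability that the output consists of the true label alone. Put
$$a:=\frac{r\delta}{\epsilon},\qquad 
\varphi(a):=\int_0^1\min\Bigl(1,\frac au\Bigr)du=
\begin{cases}a\bigl(1+\ln\frac1a\bigr)&\text{if }a<1,\\ 1&\text{otherwise.}\end{cases}\tag{1}$$
Markov's inequality covers the case $a\ge1$. As $r\to0$ and $\epsilon/r\to0$, the worst case over all problems is as follows.

- With no extra examples, a PAC predictor can retain the fraction $\varphi(a)$ of the conformal predictor's yield, and no more (Theorems 3 and 4).
- If also $a\to0$, the loss can be made to vanish with $(1+\xi)r^{-1}\ln(1/a)$ extra examples but not with $(1-\xi)r^{-1}\ln(1/a)$, for every fixed $\xi\in(0,1)$. With $o(r^{-1}\ln(1/a))$ extra examples the entire yield can be lost (Theorems 3 and 6).

Classical lower bounds of order $r^{-1}\ln(1/\delta)$ [5] concern the total sample size and say nothing once $l$ is large. Ours counts the examples needed in addition to an arbitrarily large $l$.

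**Remark 1** The formal definitions of [10] condition on the test pattern as well as on the training set (see also [6]). For that notion the factor $1/\delta$ is explained by Barber [3, Lemma 1]. Her lemma implies that, if the label is independent of a non-atomic pattern and equals 1 with probability $\epsilon\le r$, then a procedure valid at level $\delta$ can assert $P(1\mid x_{l+1})\le r$ with probability at most $a$. PAC bounds, including the Littlestone–Warmuth bound discussed in [10], average over the test pattern, and such distributions cause them no difficulty. We study this averaged notion.

**Remark 2** Each of our problems is built for a given $l$ and becomes learnable abruptly near that sample size. Some such feature is necessary: if somewhat fewer examples were equally good, the remaining ones could be held out. We make no claim about particular benchmark data sets.

## 2 Mathematical background

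The pattern space $\mathbf X$ and the label space $\mathbf Y$ are finite, $\mathbf Z:=\mathbf X\times\mathbf Y$, and $\epsilon,r,\delta\in(0,1)$. A *rule* $g$ assigns to each pattern $x$ a set $g(x)\subseteq\mathbf Y$, possibly at random. For a distribution $Q$ on $\mathbf Z$ and $(X,Y)\sim Q$, define
$$\mathrm{err}_Q(g):=\Pr\{Y\notin g(X)\},\qquad \mathrm{yld}_Q(g):=\Pr\{g(X)=\{Y\}\}.$$
The *trivial rule* always outputs $\mathbf Y$ and never errs.

A *predictor with sample size $n$* is a possibly randomized map $F$ from $\mathbf Z^n$ to rules. Let $\Pi\sim Q^n$. We say that $F$ is *$\epsilon$-valid* if
$$\mathbf E\,\mathrm{err}_Q(F(\Pi))\le\epsilon\quad\text{for every }Q,$$
and that $F$ is *$(r,\delta)$-PAC* if
$$\Pr\{\mathrm{err}_Q(F(\Pi))>r\}\le\delta\quad\text{for every }Q.$$

A *conformal predictor* $\Gamma$ at level $\epsilon$ with sample size $l$ is specified by a map from sequences $(z_1,\dots,z_{l+1})$ to scores $(\alpha_1,\dots,\alpha_{l+1})$ that commutes with permutations. Given $\Pi$, $x$ and a candidate label $y$, it computes the scores of $(\Pi,(x,y))$ and the p-value
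$$p(y):=\frac{\#\{i:\alpha_i\ge\alpha_{l+1}\}}{l+1}.$$
It then outputs $\{y:p(y)>\epsilon\}$. Every such predictor is $\epsilon$-valid [14, Chapter 2].

A *problem* is a finite family $(P_\theta)$ of distributions on $\mathbf Z$. It is *noise-free* if under each $P_\theta$ the label is a function of the pattern. The yield of $F$ on the problem is
$$\mathrm{Yld}(F):=\mathbf E\,\mathrm{yld}_{P_\theta}(F(\Pi)),$$
where $\theta$ is uniformly distributed and $\Pi\sim P_\theta^n$. The predictor may depend on the problem, but its validity is always required under all $Q$.

## 3 Conversion to PAC form

We begin with two elementary conversions. The first applies the randomized Markov inequality of Ramdas and Manole [12]. The second combines Markov's inequality with the usual hold-out test [8]. Our contribution is the proof, in the following sections, that they cannot be improved.

**Theorem 3** *Let $F$ be an $\epsilon$-valid predictor with sample size $l$.*

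*(a) There is an $(r,\delta)$-PAC predictor $F'$ with sample size $l$ such that $\mathrm{Yld}(F')\ge\varphi(a)\,\mathrm{Yld}(F)$ on every problem.*

*(b) Let $a<1$ and $\tau\in(0,1)$, and let the integer $k$ satisfy*
$$k\ge\frac{\ln(1/a)}{(1-\varphi(\tau))\,r}.$$
*There is an $(r,\delta)$-PAC predictor $F'$ with sample size $l+k$ such that $\mathrm{Yld}(F')\ge\mathrm{Yld}(F)-\epsilon/(\tau r)$ on every problem.*

**Proof** Let $g$ be the rule that $F$ computes from the first $l$ examples. Fix $Q$ and put $R:=\mathrm{err}_Q(g)$, so that $\mathbf ER\le\epsilon$.

(a) At training time draw an independent $V$ uniformly from $(0,1)$ and set $T:=\min(1,a/V)$. Output the rule that, at each test pattern, follows $g$ with probability $T$ and otherwise outputs $\mathbf Y$. Its error is $TR$, and
$$\Pr\{TR>r\}\le\Pr\{V<aR/r\}\le a\epsilon/r=\delta.$$
The claim about the yield follows from $\mathbf ET=\varphi(a)$.

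(b) Output $g$ if it makes at most $\tau rk$ errors on the last $k$ examples, and otherwise output the trivial rule. Given $g$, the number $W$ of these errors is binomial with parameters $k$ and $R$. If $R>r$, then
$$\Pr\{W\le\tau rk\mid g\}\le\tau^{-\tau rk}\,\mathbf E(\tau^W\mid g)\le\tau^{-\tau rk}e^{-(1-\tau)rk}=e^{-(1-\varphi(\tau))rk}\le a.$$
So the output has error above $r$ with probability at most $(\epsilon/r)a=\delta$. Yield is lost only when $g$ is rejected, which has probability at most $\mathbf EW/(\tau rk)\le\epsilon/(\tau r)$. ∎

## 4 Error bounds without extra examples

The next theorem shows that one problem makes Theorem 3(a) tight for a whole range of $r$ and all $\delta$ at once.

**Theorem 4** *For every $\eta\in(0,1)$ there is a constant $C$ such that the following holds whenever $\epsilon\le C^{-2}$ and $l\ge C\epsilon^{-1}\ln(1/\epsilon)$. All predictors have sample size $l$.*

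*(a) There is a noise-free problem with at most $C\ln(1/\epsilon)$ labels on which some conformal predictor at level $\epsilon$ has yield at least $1-\eta$, whereas for all $r\in[C\epsilon,1/C]$ and all $\delta$ every $(r,\delta)$-PAC predictor $F$ satisfies*
$$\mathrm{Yld}(F)\le\varphi(a)+\eta.$$

*(b) For each $r\in[C\epsilon,1/C]$ and each $\delta$ with $a\le1$, there is a noise-free problem with two labels on which some conformal predictor at level $\epsilon$ has yield at least $1-\eta$, whereas every $(r,\delta)$-PAC predictor $F$ satisfies*
$$\mathrm{Yld}(F)\le1-(1-\sqrt a)^2+\eta.$$

**Proof sketch** Let the label be 1 with a small probability $2R$ and 0 otherwise. The pattern consists of about $\lambda2^l$ bits, where $\lambda$ is small. One unknown bit copies the label, and the others are fair coin tosses. With probability at least $1-\lambda$ only the right bit fits the training set.

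Attach the wrong label 1 to a test pattern of class 0. Typically no bit now fits all $l+1$ examples. The examples labelled 1 whose removal restores a fit form a fraction of at most about $R\lambda$, and the test example is one of them. So a conformal predictor excludes the wrong label at level $\epsilon\approx R\lambda$.

Now suppose instead that the label is independent of all the bits. With probability about $\lambda$, exactly one bit fits by accident. Given that exactly one bit fits, the training set has the same distribution in the two situations. In the second situation, a rule that trusts this bit has error at least $R$. Hence a PAC predictor with $r\ll R$ and $\delta\ll\lambda$ can rarely trust it.

To obtain $\varphi$ we combine many such problems, with $(R,\lambda)$ spread along the hyperbola $R\lambda=\epsilon$. The full proof is in Appendices A and B. ∎

For a numerical illustration take $\epsilon=0.001$, $R=0.025$, $\lambda\approx0.039$ and $l$ large. The estimates in the appendices show that the conformal predictor outputs the true label alone, at confidence 99.9%, in more than 91% of cases. Every PAC predictor with $r=\delta=0.001$ has yield at most
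$$2R+\lambda+\frac rR+\frac\delta\lambda<0.16.$$

The conformal predictors of Theorem 4 never err under the distributions $P_\theta$ (Lemma 8). Their predictions are good, but this cannot be certified in the PAC sense. The same holds for bounds computed from the data.

**Corollary 5** *Suppose a procedure computes from $l$ examples a rule $g$ and a number $B$ such that $\Pr\{\mathrm{err}_Q(g)>B\}\le\delta$ under every $Q$. On the problem of Theorem 4(a), for every $r\in[C\epsilon,1/C]$,*
$$\mathbf E\bigl(\mathrm{yld}_{P_\theta}(g)\,\mathbf 1\{B\le r\}\bigr)\le\varphi(r\delta/\epsilon)+\eta.$$

**Proof** The predictor that outputs $g$ when $B\le r$, and the trivial rule otherwise, is $(r,\delta)$-PAC. ∎

In particular, no general method can match the yield of conformal prediction while certifying an error bound $\epsilon h(\delta)$ with $h(\delta)=o(1/\delta)$. Indeed, we may increase $h$ so that $h\ge C$, choose $\delta$ with $\varphi(\delta h(\delta))\le\eta$, and then take $\epsilon$ small. The right-hand side at $r=\epsilon h(\delta)$ is then at most $2\eta$. Adding to the bound a term that vanishes as $l\to\infty$ does not help, since $l$ may be arbitrarily large.

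The corollary also covers the bound $B=\sup\{\mathrm{err}_Q(g):t_Q(\Pi)>\delta\}$ obtained from any statistical test $t$ in the sense of [10], including the universal test.

## 5 Error bounds with extra examples

In the example above each extra example halves the chance of an accidental fit. This might suggest that $O(\ln(1/\delta))$ extra examples always suffice, so that the hold-out test is wasteful by a factor of $1/r$. We show that it is not. The problems in this section have label noise.

**Theorem 6** *In both parts, $\Gamma$ is a conformal predictor at level $\epsilon$ with sample size $l$, and $F$ ranges over all $(r,\delta)$-PAC predictors with sample size $l+k$, where $k\ge0$.*

*(a) For every $\eta\in(0,1)$ there are constants $q$ and $C$ with the following property. If $\epsilon\le r\le1/C$ and $l\ge C/\epsilon$, there are a problem with $q$ labels and a predictor $\Gamma$ such that, for all $\delta$, $k$ and $F$,*
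$$\mathrm{Yld}(\Gamma)\ge1-\eta,\qquad \mathrm{Yld}(F)\le\eta+Ca\,e^{Crk}.$$

*(b) For every $\xi\in(0,1)$ there is $c>0$ with the following property. If $r\le c$, $\epsilon\le cr$ and $l\ge1/(c\epsilon)$, there are a problem with two labels and a predictor $\Gamma$ such that*
$$\mathrm{Yld}(F)\le\mathrm{Yld}(\Gamma)-c\qquad\text{whenever}\quad a\le c\ \text{ and }\ k\le(1-\xi)\frac{\ln(1/a)}r.$$

**Proof sketch** We replace the bits by weak features, each of which vetoes any given label with probability $\gamma$ of order $r$. The features are arranged in groups. In each group one unknown feature never vetoes the true label. With order $1/\gamma$ groups these features together exclude many wrong labels, and often a wrong label is excluded by just one of them. The predictor must then trust that single feature. But a feature that fits $l$ examples by accident survives $k$ more with probability $(1-\gamma)^k$. The full proof is in Appendices A and C. ∎

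To summarize the results, define the *price of PAC validity* by
$$\Delta(\epsilon,r,\delta,k):=\sup\Bigl(\mathrm{Yld}(\Gamma)-\sup_F\mathrm{Yld}(F)\Bigr).$$
The outer supremum is over all $l$, all problems on finite spaces, and all conformal predictors $\Gamma$ at level $\epsilon$ with sample size $l$. The inner one is over all $(r,\delta)$-PAC predictors with sample size $l+k$. Problems with one label show that $\Delta\ge0$.

**Corollary 7** *Consider a sequence of parameters with $r\to0$ and $\epsilon/r\to0$. Then*
$$\Delta(\epsilon,r,\delta,0)=1-\varphi(a)+o(1).$$
*Suppose also that $a\to0$, and put $\rho:=rk/\ln(1/a)$.*

- *If $\liminf\rho>1$, then $\Delta\to0$.*
- *If $\limsup\rho<1$, then $\liminf\Delta>0$, even if only problems with two labels are allowed.*
- *If $\rho\to0$, then $\Delta\to1$.*

**Proof** The first claim follows from Theorems 3(a) and 4(a). The three items follow, respectively, from Theorem 3(b) with a small fixed $\tau$, from Theorem 6(b), and from Theorem 6(a). ∎

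## 6 Open problems

Our results leave the following questions open.

- ⋄ With two labels and no extra examples, the fraction of the yield that can always be retained lies asymptotically between $\varphi(a)$ and $2\sqrt a-a$. What is its value?
- ⋄ Does Theorem 6(a) hold with two labels and without noise?
- ⋄ When $r$ is only slightly larger than $\epsilon$, a hold-out test uses order $\epsilon\ln(1/\delta)/(r-\epsilon)^2$ examples. Are that many extra examples necessary to make the loss of yield much smaller than $r-\epsilon$ whenever this is possible at all?

## 7 Conclusion

We have compared conformal and PAC predictors in the worst case, for small $r$ and $\epsilon/r$.

- ⋄ At equal sample sizes Markov's relation $r=\epsilon/\delta$ is the true boundary, including its constant. Below it every PAC algorithm loses yield on some problem, so logarithmic dependence on $\delta$ must be given up, as suggested in [10].
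- ⋄ Logarithmic dependence can be bought with extra examples. As $r\delta/\epsilon\to0$, the number needed is asymptotically $r^{-1}\ln(\epsilon/(r\delta))$, and holding them out is optimal to first order.

## Appendix A. Veto problems

Both lower bounds use the following construction. Fix a distribution $w$ on $\mathbf Y$. For each *group* $j=1,\dots,J$, fix a positive integer $N_j$ and a distribution $\nu_j$ on the subsets of $\mathbf Y$ such that, for some $\gamma_j\in(0,1)$,
$$\nu_j\{S:y\in S\}=\gamma_j\quad\text{for every }y\in\mathbf Y.\tag{2}$$

A pattern is an array $x=(x_{j,m})$ of subsets of $\mathbf Y$, where $1\le j\le J$ and $1\le m\le N_j$. We say that the *feature* $(j,m)$ *vetoes* the example $(x,y)$ if $y\in x_{j,m}$. Let $\mu$ be the distribution on patterns under which all $x_{j,m}$ are independent and $x_{j,m}\sim\nu_j$.

A parameter $\theta=(\theta_1,\dots,\theta_J)$, with $1\le\theta_j\le N_j$, selects one *relevant* feature $(j,\theta_j)$ in each group. Define
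$$P_\theta(x,y):=\mu(x)\,w(y)\prod_{j=1}^J\frac{\mathbf 1\{y\notin x_{j,\theta_j}\}}{1-\gamma_j}.\tag{3}$$
Let $Q_{\theta,j}$ be given by (3) with the $j$th factor of the product omitted. It does not depend on $\theta_j$. By (2), both $P_\theta$ and $Q_{\theta,j}$ are probability distributions with label distribution $w$. Under $P_\theta$ the irrelevant features keep their distributions $\nu_j$. They are independent of each other, and jointly independent of the label and the relevant features.

Put
$$\lambda_j:=N_j(1-\gamma_j)^l.$$
Let $I_j$ be the event that the relevant feature is the only feature of group $j$ that vetoes no training example. For a training set of any size $n\ge l$ drawn from $P_\theta$, the union bound gives
$$\Pr(I_j^c)\le\lambda_j.\tag{4}$$

Fix also sets $\mathbf Y_j\subseteq\mathbf Y$. Call an example $(x,y)$ *decided* if, for each $y'\ne y$, some relevant feature vetoes $(x,y')$, and the first group $j=j(y')$ whose relevant feature does so satisfies $y'\in\mathbf Y_j$. This property depends only on the label and the relevant features.

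**Lemma 8** *Let $\kappa\in(0,1)$ and $\kappa\epsilon l\ge2$. Suppose that, for all $j$,*
$$\lambda_j\le1,\qquad w(\mathbf Y_j)\,\gamma_j\lambda_j\le(1-\kappa)\epsilon.$$
*There is a conformal predictor at level $\epsilon$ with sample size $l$ that has the following properties under every $P_\theta$. Its output contains the true test label $y$ almost surely. Given the label and the relevant features of a decided test example, its output is $\{y\}$ with conditional probability at least*
$$1-\sum_{y'\ne y}\Bigl(\lambda_{j(y')}+\frac8{\kappa^2\epsilon l}\Bigr).$$

**Proof** Given $z_1,\dots,z_{l+1}$, call a group *refuted* if each of its features vetoes at least one $z_i$. If no group is refuted, set all scores to 0. Otherwise let $j$ be the first refuted group. Set $\alpha_i=1$ if the label of $z_i$ is in $\mathbf Y_j$ and some feature of group $j$ vetoes $z_i$ but none of the other $l$ examples. Set $\alpha_i=0$ otherwise. These scores commute with permutations and do not involve $\theta$.

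With the true test label, the relevant features veto nothing. No group is refuted, and so $p(y)=1$.

Now condition on the label and the relevant features of a decided test example $(x,y)$. Take $y'\ne y$, and put $j=j(y')$ and $z_{l+1}=(x,y')$. No group before $j$ is refuted, because its relevant feature vetoes none of $z_1,\dots,z_{l+1}$. On the event $I_j$, group $j$ is refuted and $\alpha_{l+1}=1$.

Let $H$ be the number of irrelevant features of group $j$ that veto exactly one of $z_1,\dots,z_{l+1}$, that one being a training example with label in $\mathbf Y_j$. On $I_j$, every $i\le l$ with $\alpha_i=1$ is witnessed by such a feature, and different $i$ have different witnesses. Hence $p(y')\le(H+1)/(l+1)$ on $I_j$.

Let $M$ be the number of training labels in $\mathbf Y_j$. It is binomial with parameters $l$ and $w(\mathbf Y_j)$. Given $M$, the variable $H$ is binomial with parameters $N_j-1$ and $M\gamma_j(1-\gamma_j)^l$, by (2). Put $b:=(N_j-1)\gamma_j(1-\gamma_j)^l$, so that $b\le\gamma_j\lambda_j\le1$. Then
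$$\mathbf EH=b\,\mathbf EM\le(1-\kappa)\epsilon l,\qquad 
\operatorname{Var}H\le\mathbf EH+b^2\operatorname{Var}M\le2\,\mathbf EH\le2\epsilon l.$$
Since $\kappa\epsilon l-1\ge\kappa\epsilon l/2$, Chebyshev's inequality gives
$$\Pr\{H>\epsilon l-1\}\le\frac8{\kappa^2\epsilon l}.$$
Outside this event and $I_j^c$ we have $p(y')\le\epsilon$. It remains to apply (4) and sum over $y'$. ∎

The second lemma is a change of measure of the kind used in converse theorems of channel coding [11]. Gastpar, Nachum, Shafer and Weinberger [7] prove related trade-offs between learning well and estimating one's own error.

**Lemma 9** *Let $F$ be $(r,\delta)$-PAC with sample size $n=l+k$. Let $\theta$ be uniform, $\Pi\sim P_\theta^n$ and $g=F(\Pi)$. For every $j$,*
$$\Pr\bigl(I_j\cap\{\mathrm{err}_{Q_{\theta,j}}(g)>r\}\bigr)\le\frac{\delta}{\lambda_j(1-\gamma_j)^k}.$$

**Proof** Condition on all coordinates of $\theta$ other than $\theta_j$. This fixes $Q:=Q_{\theta,j}$. Let $f(\Pi)$ be the probability, over the randomization of $F$, that $\mathrm{err}_Q(F(\Pi))>r$.

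Let $E_m$ be the set of training sets for which $(j,m)$ is the only feature of group $j$ that vetoes no example. The sets $E_m$ are disjoint. If $\theta_j=m$ and $\Pi\in E_m$, then (3) gives $P_\theta^n(\Pi)=(1-\gamma_j)^{-n}Q^n(\Pi)$. The conditional probability in question therefore equals
$$\frac1{N_j(1-\gamma_j)^n}\sum_{m=1}^{N_j}\ \sum_{\Pi\in E_m}Q^n(\Pi)f(\Pi).$$
The double sum is at most $\delta$, by the PAC property under $Q$. ∎

## Appendix B. Proof of Theorem 4

Put $\kappa:=\eta/12$ and $C:=16/\kappa^4$. In each part we will choose positive numbers $R_1,\dots,R_J$ such that
$$\sum_j2R_j\le3\kappa,\qquad\sum_j\frac\epsilon{R_j}\le2\kappa,\qquad J\le\frac2\kappa\ln\frac1\epsilon.\tag{5}$$
The last condition and the assumption on $l$ give $l\ge8J/(\kappa^3\epsilon)$.

**The problem.** Let $\mathbf Y=\{0,1,\dots,J\}$. Put $w(j)=2R_j$ for $j\ge1$ and give the remaining mass to 0. Let $\nu_j$ give probability $1/2$ to each of the sets $\{j\}$ and $\mathbf Y\setminus\{j\}$, so that $\gamma_j=1/2$. Put
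$$\mathbf Y_j:=\{j\},\qquad N_j:=\bigl\lfloor(1-\kappa)\epsilon2^l/R_j\bigr\rfloor.$$
Since $2^{-l}\le1/l\le\kappa\epsilon/R_j$, we have
$$(1-2\kappa)\frac\epsilon{R_j}\le\lambda_j\le(1-\kappa)\frac\epsilon{R_j},\tag{6}$$
and in particular $N_j\ge1$. Under $P_\theta$ the relevant feature of group $j$ equals $\mathbf Y\setminus\{j\}$ when the label is $j$, and equals $\{j\}$ otherwise. So the problem is noise-free.

**The conformal predictor.** Under $P_\theta$ every example with label 0 is decided, with $j(y')=y'$. By (5) and (6), Lemma 8 applies and gives
$$\mathrm{Yld}(\Gamma)\ge1-3\kappa-\sum_j\lambda_j-\frac{8J}{\kappa^2\epsilon l}\ge1-6\kappa\ge1-\eta.$$

**PAC predictors.** Let $g=F(\Pi)$, and let $U$ be the probability under $P_\theta$ that $g(X)=\{0\}$ given $Y=0$. It is a function of $\theta$ and $g$. By (5),
$$\mathrm{Yld}(F)\le\mathbf EU+3\kappa.\tag{7}$$

Under $Q_{\theta,j}$, consider the event that $Y=j$ and $X_{j,\theta_j}=\{j\}$. It has probability $R_j$. Given this event, the relevant feature of every group $i$ equals $\{i\}$, and $X$ has the same distribution as under $P_\theta$ given $Y=0$. On this event the output $\{0\}$ is an error. Hence
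$$\mathrm{err}_{Q_{\theta,j}}(g)\ge R_jU.$$
Put $I:=\bigcap_jI_j$. From (4), (5), (6) and Lemma 9 we obtain
$$\Pr(I^c)\le2\kappa,\qquad\Pr\bigl(I\cap\{U>r/R_j\}\bigr)\le\frac{\delta R_j}{(1-2\kappa)\epsilon}.\tag{8}$$

**Part (a).** Take $R_j:=(1+\kappa)^{j-1}\epsilon/\kappa^2$, and let $J$ be the largest index with $R_J\le\kappa^2$. It exists because $\epsilon\le\kappa^4$. The geometric sums $\sum_jR_j$ and $\sum_j\epsilon/R_j$ are each at most $\kappa(1+\kappa)$. Also $(1+\kappa)^J\le1/\epsilon$ and $\ln(1+\kappa)\ge\kappa/2$. So (5) holds, and there are at most $C\ln(1/\epsilon)$ labels. The problem depends on neither $r$ nor $\delta$.

Let $r\in[C\epsilon,1/C]$ and $u\in[\kappa,1]$. Then
$$R_1\le r\le\frac ru\le\frac{\kappa^3}{16}\le\frac{\kappa^2}{1+\kappa}<R_J,$$
so some $j$ satisfies $r/u\le R_j\le(1+\kappa)r/u$. By (8),
$$\Pr(I\cap\{U>u\})\le\frac{1+\kappa}{1-2\kappa}\cdot\frac au\le(1+4\kappa)\frac au.$$
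Integrating over $u$ and using (1), we get
$$\mathbf EU\le2\kappa+\kappa+(1+4\kappa)\varphi(a)\le\varphi(a)+7\kappa.$$
With (7) this gives $\mathrm{Yld}(F)\le\varphi(a)+\eta$.

**Part (b).** Take $J=1$, $u:=\max(\sqrt a,\kappa)$ and $R_1:=r/u$. Since $C\epsilon\le R_1\le1/(C\kappa)$, condition (5) holds. By (8),
$$\Pr(I\cap\{U>u\})\le\frac a{(1-2\kappa)u}\le(1+4\kappa)\sqrt a.$$
Therefore
$$\mathbf EU\le2\kappa+u+(1-u)(1+4\kappa)\sqrt a\le2\sqrt a-a+7\kappa,$$
and (7) completes the proof. ∎

## Appendix C. Proof of Theorem 6

**The problem.** We use three constants, $q\ge2$, $K\ge1$ and $s>0$, which are chosen at the end. Put $\gamma:=Kr$ and $J:=\lceil s/\gamma\rceil$. In both parts the choice of $C$ or $c$ will ensure that $\epsilon\le r$, $\gamma\le1/2$ and $\epsilon l\ge4$.

Let $w$ be uniform on $q$ labels. Under each $\nu_j$, let every label be included independently with probability $\gamma$. Put
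$$\mathbf Y_j:=\mathbf Y,\qquad N_j:=\Bigl\lfloor\frac\epsilon{2\gamma}(1-\gamma)^{-l}\Bigr\rfloor.$$
Since $(1-\gamma)^{-l}\ge\gamma l$, the number being rounded is at least $\epsilon l/2\ge2$. So the common value $\lambda$ of the $\lambda_j$ satisfies
$$\frac\epsilon{4Kr}\le\lambda\le\frac\epsilon{2Kr}\le\frac1{2K}.\tag{9}$$

Under $P_\theta$, given the true label, the numbers of relevant features vetoing the $q-1$ wrong labels are independent and binomial with parameters $J$ and $\gamma$. The probabilities of no veto and of exactly one veto are
$$p_0:=(1-\gamma)^J,\qquad p_1:=J\gamma(1-\gamma)^{J-1}.$$

**The conformal predictor.** The test example is decided with probability $(1-p_0)^{q-1}$. By (9), Lemma 8 applies with $\kappa=1/2$ and gives
$$\mathrm{Yld}(\Gamma)\ge(1-p_0)^{q-1}-q\lambda-\frac{32q}{\epsilon l}.\tag{10}$$

**PAC predictors.** Fix $\theta$ and a rule $g$. Call a label *free* at $x$ if no relevant feature vetoes it. Put $\beta:=q^{-1}(1-\gamma)^{-J}$. By (3), $P_\theta(x,y)=\beta\mu(x)$ if $y$ is free at $x$, and $P_\theta(x,y)=0$ otherwise. Let $\sigma(x)$ be the probability that $g(x)$ consists of a single label and that this label is free. Then
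$$\mathrm{yld}_{P_\theta}(g)=\sum_x\beta\mu(x)\sigma(x).$$
Patterns with no free label contribute nothing to this sum. Every other pattern is of at least one of the following three kinds.

1. *One label is free, and each other label is vetoed by at least two relevant features.* These patterns contribute at most their probability under $P_\theta$, which is $(1-p_0-p_1)^{q-1}$.

2. *At least two labels are free.* A singleton then misses a free label, so $\sigma(x)\le\sum_{y\text{ free}}\Pr\{y\notin g(x)\}$. These patterns contribute at most $\mathrm{err}_{P_\theta}(g)$.

3. *For some $j$, some label $y'$ is vetoed by the relevant feature of group $j$ and by no other relevant feature.* Let $S_j$ be the contribution of the patterns that have this property for a given $j$. For such a pattern,
$$\sigma(x)\le\Pr\{y'\notin g(x)\},\qquad Q_{\theta,j}(x,y')=(1-\gamma)\beta\mu(x).$$
Hence $S_j\le\mathrm{err}_{Q_{\theta,j}}(g)/(1-\gamma)$. Also, $S_j$ is at most the $P_\theta$-probability of these patterns, so $S_j\le(q-1)p_1/J\le(q-1)/J$.

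Now let $\theta$ be uniform and $g=F(\Pi)$. The PAC property gives $\mathbf E\,\mathrm{err}_{P_\theta}(g)\le r+\delta$. Use the first bound on $S_j$ when $\mathrm{err}_{Q_{\theta,j}}(g)\le r$ and the second otherwise. By (4) and Lemma 9,
$$\mathbf ES_j\le\frac r{1-\gamma}+\frac{q-1}J\Bigl(\lambda+\frac\delta{\lambda(1-\gamma)^k}\Bigr).$$
We have $\delta\le a$ because $\epsilon\le r$, and $\delta/\lambda\le4Ka$ by (9). Also $(1-\gamma)^{-k}\le e^{\gamma k/(1-\gamma)}$. Adding the three kinds of contribution gives
$$\mathrm{Yld}(F)\le(1-p_0-p_1)^{q-1}+r+\frac{Jr}{1-\gamma}+q\lambda+4qKa\exp\Bigl(\frac{Krk}{1-\gamma}\Bigr).\tag{11}$$

For fixed $s$ and $K$, the following quantities depend only on $r$, and as $r\to0$,
$$p_0\to e^{-s},\qquad p_1\to se^{-s},\qquad\frac{Jr}{1-\gamma}\to\frac sK.\tag{12}$$

**Part (a).** Put $q:=1+\lceil e^s/\sqrt s\,\rceil$. As $s\to\infty$ we have $(q-1)e^{-s}\to0$ and $(q-1)se^{-s}\to\infty$. So we can fix $s$ with
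$$(1-e^{-s})^{q-1}\ge1-\frac\eta4,\qquad(1-e^{-s}-se^{-s})^{q-1}\le\frac\eta4.$$
Put $K:=4(s+q)/\eta$, so that $s/K+q\lambda\le\eta/4$ by (9).

Choose $C\ge\max(4qK,128q/\eta)$ so large that, for $r\le1/C$, the first term of (10) and the sum of the first three terms of (11) are each within $\eta/4$ of their limits. Then $\gamma\le1/2$ and $\epsilon l\ge4$, as required. Inequality (10) gives $\mathrm{Yld}(\Gamma)\ge1-\eta$. Since $K/(1-\gamma)\le2K\le C$, inequality (11) gives $\mathrm{Yld}(F)\le\eta+Cae^{Crk}$.

**Part (b).** Take $q=2$, $K=1+\xi$ and $s=\frac12\ln K$. Then
$$G:=s\bigl(e^{-s}-1/K\bigr)>0.$$
Take $c\le1/4$ so small that $r\le c$ implies $\gamma\le\xi^2/2$. If $k\le(1-\xi)r^{-1}\ln(1/a)$, then
$$\frac{Krk}{1-\gamma}\le\frac{1-\xi^2}{1-\xi^2/2}\ln\frac1a\le\Bigl(1-\frac{\xi^2}2\Bigr)\ln\frac1a.$$
So the last term of (11) is at most $8Ka^{\xi^2/2}\le8Kc^{\xi^2/2}$. Moreover $\lambda\le c/2$ by (9), and $1/(\epsilon l)\le c$. Subtracting (11) from (10) gives
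$$\mathrm{Yld}(\Gamma)-\mathrm{Yld}(F)\ge\Bigl(p_1-r-\frac{Jr}{1-\gamma}\Bigr)-66c-8Kc^{\xi^2/2}.$$
By (12), the expression in parentheses tends to $G$ as $r\to0$. For sufficiently small $c$ the right-hand side is therefore at least $G/2\ge c$. ∎
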